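# Duelling Bandits with Logarithmic Weak Regret against the Von-Neumann Winner in Adversarial Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the duelling bandits problem, a learner repeatedly selects two actions and is told which of them wins. The *weak regret* charges it only for the better of the two. Hilgendorf (2018) formulated an adversarial version in which every round is an arbitrary tournament without ties, and in which losses can be measured against the *von-Neumann winner* in hindsight. The best guarantee available for this benchmark is of order $\sqrt T$ and is inherited from the strong regret.

This work shows that the correct order is $\log T$. We give an algorithm whose expected weak regret with $K$ actions is at most $K^{O(K)}\log T$ on every sequence of outcomes, without assuming stationarity, a gap, or a Condorcet winner. Two lower bounds show that both factors are needed. For $K\ge462$, every algorithm suffers regret $\Omega(\log T)$. Moreover, the regret is at least $\sqrt T/(4K^4)$ for horizons as long as $K^{K/2}e^{-O(K)}$.

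## Notation

| Symbol | Definition |
|---|---|
| $K$, $T$ | Number of actions, time horizon |
| $[K]$, $\Delta^K$ | Set of actions, distributions over it |
| $M^t$, $M(t)$ | Outcome matrix of round $t$, sum over rounds $1,\dots,t$ |
| $A_t,B_t,Y_t$ | Actions played and outcome observed |
| $u$, $\ell_t$ | Von-Neumann winner, loss vector |
| $p(Q)$, $Q^c$ | $\sum_{i\in Q}p_i$, $[K]\setminus Q$ |
| $e_i$, $E_{ij}$ | Unit vector, the matrix $e_ie_j^\top-e_je_i^\top$ |
| $\lVert\cdot\rVert_\infty$ | Largest absolute entry of a vector or matrix |

## 1 Introduction

Pairwise preferences can be cyclic, so that no action beats all others. Dudík et al. (2015) therefore proposed competing with the von-Neumann winner, a distribution over actions which no action beats on average. Their algorithm has regret of order $\sqrt T$ in adversarial environments. They used the strong regret, which averages the losses of the two actions played.

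Hilgendorf (2018) combined adversarial outcomes with the weak regret of Yue et al. (2012), and proved bounds of order $\sqrt{KT\log K}$ for utility-based and Borda losses. That thesis also defines a weak von-Neumann regret. It proves no bound on this regret for unrestricted outcomes, but reports an experiment in which it turns negative for two algorithms. We ask what lies behind this observation: *can an adversary force the weak von-Neumann regret to grow at all, and if so, how fast?*

| Von-Neumann regret | Bound | Source |
|---|---|---|
| Strong, hence also weak | $O(\sqrt{KT\log K})$ at constant confidence | Dudík et al. (2015) |
| Weak | $\le K^{O(K)}\log T$ | **Theorem 5.1** |
| Weak, $K\ge462$ | $\Omega(\log T)$ | **Theorem 5.2** |
| Weak, $K^4\le T\le K^{K/2}e^{-O(K)}$ | $\ge\sqrt T/(4K^4)$ | **Theorem 5.3** |

*Table 1.1: Bounds in the adversarial setting.*

Table 1.1 summarises the answer. Our algorithm gives its two actions different tasks.

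The first action follows a no-regret learner. Whenever some action beats the hindsight winner in a single round, keeping the better of two actions yields a profit. If such rounds are frequent, the profit pays for learning. If they are rare, a parity property of tournaments reveals the winner's support. The second action is then drawn from a fixed distribution on that support, whose total loss over the horizon is exactly zero.

This distribution is adopted late, so its future loss is the negative of its past loss. The learner should therefore select the distribution that has performed *worst* so far. Staying informed about the past costs order $\log T$ exploratory duels, and we show that this cost is unavoidable.

Chapter 2 reviews related work, and Chapter 3 defines the problem. Chapter 4 presents the algorithm. The three theorems are proved in Chapter 5, and their limitations are discussed in Chapter 6.

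## 2 Prior Work

### 2.1 Weak Regret

For stationary preferences with a Condorcet winner, Chen and Frazier (2017) obtained weak regret independent of $T$. Saad et al. (2024) and Wang and Ding (2026) refined the bounds in this setting. Bhaskara et al. (2023) showed that receiving the better of two choices can offset the usual cost of online learning. Lemma 5.2 is an instance of that idea. Drawing the second action uniformly from the remaining $K-1$ is taken from Hilgendorf's `Exp3+UnifK-1`.

### 2.2 Von-Neumann Winner

`Sparring Exp4.P` (Dudík et al., 2015), run with the $K$ constant policies, has strong regret $O(\sqrt{KT\log(K/\delta)})$ against every fixed action with probability $1-\delta$. This also bounds the regret studied here, and we know of no better dependence on $T$.

Cardoso et al. (2019) compete with the value of a cumulative game. Polylogarithmic guarantees are known for bandit games with a fixed payoff matrix (Ito et al., 2026; Zhang, 2026). Müller et al. (2025) achieve constant regret against a mixed strategy given in advance. In our problem the matrix changes arbitrarily, and the comparator is determined only after the last round.

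### 2.3 Tournament Games

A single tournament has a unique optimal strategy, which strictly beats every action outside its support (Fisher and Ryan, 1992; Laffond et al., 1993). Lemma 5.1 is a quantitative form of their parity argument. Fisher and Ryan (1995) studied how unequal the probabilities in this strategy can be.

Lemma 5.7 is a tournament counterpart of the ill-conditioned sign matrices of Alon and Vũ (1997), obtained by a different construction. Its second step is related to results of Nguyen and Wood (2022) on cokernels of random skew-symmetric matrices.

## 3 Definitions

A *tournament matrix* is a skew-symmetric matrix with off-diagonal entries in $\{-1,1\}$, where $M_{ij}=1$ means that $i$ beats $j$. Let $K\ge3$ and $T\ge2$ be known. Before play begins, the environment fixes tournament matrices $M^1,\dots,M^T$. In round $t$, the learner picks $A_t,B_t\in[K]$ and observes only $Y_t=M^t_{A_tB_t}$.

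A *von-Neumann winner* is a distribution $u\in\Delta^K$ with $u^\top M(T)\ge0$ in every coordinate. One exists because skew-symmetric games have value zero. Following Hilgendorf (2018), the losses and the weak regret are
$$\ell_t^i=[u^\top M^t]_i\in[-1,1],\qquad R_W(T)=\sum_{t=1}^T\min\{\ell_t^{A_t},\ell_t^{B_t}\}.$$
Skew-symmetry gives
$$u\cdot\ell_t=0\ \text{ for all }t,\qquad \sum_{t=1}^T\ell_t^i=0\ \text{ whenever }u_i>0.\tag{3.1}$$
The *slack* of round $t$ is $\mu_t=-\min_i\ell_t^i\in[0,1]$.

The minimax regret $R^*(K,T)$ is the infimum over algorithms of the largest value of $\mathbb E[R_W(T)]$ over sequences and their winners. The winner is unique in all our lower bounds, so tie-breaking plays no role.

## 4 Algorithm

### 4.1 `OGD+Anchor` (Main Contribution)

The parameters, which we have not optimised, are
$$\sigma=(K+1)^{-(K+1)},\quad \varepsilon=\sigma^{25},\quad L=\sigma^{-9},\quad N=\sigma^{-51},\quad H=\lceil\sigma^{-102}\log T\rceil,\quad \eta=\frac{\varepsilon}{K^2}\sqrt{\frac2H}.$$
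Note that $\sigma\le\min\{1/256,K^{-4}\}$.

If $T<2H$, the learner plays arbitrarily. Otherwise it plays arbitrarily for $T_0$ rounds, where $H\le T_0<2H$ and $H$ divides $T-T_0$. The remaining rounds form *blocks* of length $H$, which are of two kinds.

- A *scouting block* uses $Q=[K]$ and $\mathcal X=\Delta^K$.
- An *anchored block* is given a non-empty set $Q$ and a distribution $q$ on $Q$, called the *anchor*. It uses $\mathcal X=\{p\in\Delta^K:p_j\ge\sigma/2\text{ for all }j\in Q\}$.

A matrix $W$, initially zero, is maintained across all blocks.

> **Algorithm 1: One block**
>
> Start with $p_t$ uniform. In each round $t$, set $\widehat M^t=0$ and proceed as follows.
>
> 1. With probability $\varepsilon$, **probe**. Play $(I,J)$, drawn independently and uniformly from $Q$ and $[K]$. If $I\ne J$, set $\widehat M^t=Y_tE_{IJ}/\pi_{IJ}$, where $\pi_{ij}=\varepsilon|\{i,j\}\cap Q|/(K|Q|)$.
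> 2. Otherwise, with probability $N/t$, **survey**. Play $(I,J)$, drawn independently and uniformly from $[K]$. Add $\frac{K^2t}{2N}Y_tE_{IJ}$ to $W$.
> 3. Otherwise, play an **ordinary** round. Draw $A_t\sim p_t$. In an anchored block draw $B_t\sim q$ independently, and in a scouting block set $B_t=A_t$. If $B_t=A_t$, redraw $B_t$ uniformly from $[K]\setminus\{A_t\}$.
> 4. Let $p_{t+1}$ be the Euclidean projection of $p_t+\eta\widehat M^tp_t$ onto $\mathcal X$.
>
> Return the block averages $\widehat P$ of $\widehat M^t$, $\widehat r$ of $\widehat M^tp_t$, and $\bar p$ of $p_t$.

A matrix $\widehat P$ *certifies* $Q$ if some distribution $v$ supported on $Q$ satisfies
$$v_j\ge\sigma\quad(j\in Q),\qquad [v^\top\widehat P]_j\ge\sigma\mathbb 1(j\notin Q)-\sigma^3\quad(j\in[K]).$$
An anchored block *passes* if $\widehat P$ certifies $Q$ and $\max_i\widehat r_i+\bar p(Q^c)\le\sigma^9$. Otherwise it *fails*.

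> **Algorithm 2: `OGD+Anchor`**
>
> Repeat the following *stage* until round $T$.
>
> 1. Run $L$ scouting blocks. Let $Q$ be the first set, in a fixed order, certified by the mean of their matrices $\widehat P$. If there is none, let $Q=[K]$.
> 2. Choose a distribution $q$ on $Q$ with $[Wq]_i\ge0$ for all $i\in Q$.
> 3. Run anchored blocks with $(Q,q)$. The stage *finishes* as soon as $f>\sigma^9n$, where $n$ counts its anchored blocks and $f$ counts those that failed.

The anchor exists because $W$ is skew-symmetric. It is a von-Neumann *loser* of the estimated past, restricted to $Q$.

## 5 Theoretical Results

### 5.1 Upper Bound

This section analyses `OGD+Anchor` on an arbitrary sequence of outcomes.

**Theorem 5.1.** *For every sequence of tournament matrices and every von-Neumann winner, Algorithm 2 satisfies*
$$\mathbb E[R_W(T)]\le(K+1)^{103(K+1)}\log T.$$

*Proof.* We may assume $T\ge2H$. We begin with the only step that uses the absence of ties.

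**Lemma 5.1.** *Let $M$ be a tournament matrix, $u\in\Delta^K$, $\ell=M^\top u$ and $\mu=-\min_i\ell^i$. Then $\max\{u_j,\ell^j,\mu\}\ge\sigma$ for every $j$.*

*Proof.* Minimise $y$ over pairs $(u,y)$ subject to $u\in\Delta^K$, $u_j\le y$, $\ell^j\le y$, and $-\ell^i\le y$ for all $i$. The minimum is non-negative and is attained at a vertex. This vertex solves $K+1$ independent equations with coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, it is rational with denominator at most $1/\sigma$. It therefore suffices to exclude $y=0$.

Suppose $y=0$. Scale $u$ to an integer vector $x$ with greatest common divisor one, and let $z=M^\top x\ge0$. As $x\cdot z=0$, we have $x_iz_i=0$ for all $i$. Moreover,
$$x_i+z_i\equiv\sum_kx_k\pmod2\qquad\text{for all }i.$$
Taking an index with $x_i$ odd shows that the right-hand side is odd. This contradicts $x_j=z_j=0$. ∎

Fix the winner $u$ and let $S=\{j:u_j\ge\sigma\}$, which is non-empty. Lemma 5.1 and $\ell_t^j\ge-\mu_t$ give the first inequality below. Averaging it under $u$ gives the second.
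$$\ell_t^j\ge\sigma\mathbb 1(j\notin S)-2\mu_t,\qquad \sigma u(S^c)\le2\mu_t.\tag{5.1}$$

**Single rounds.** For $t>T_0$, let $c_t$ be the expected weak loss given the past, computed as if a survey in this round were replaced by an ordinary round. The replacement changes the expectation by at most $2N/t$, so
$$\mathbb E[R_W(T)]\le2H+2N\log T+\mathbb E\sum_{t>T_0}c_t.\tag{5.2}$$
Write $a_t=p_t\cdot\ell_t$. In an anchored block, let $\bar q=(1-\varepsilon)q+\varepsilon\,\mathrm{Unif}(Q)$.

**Lemma 5.2.** *We have $c_t\le(1-\sigma^2)a_t-\sigma^2\mu_t+2\varepsilon$. In an anchored block, we also have $c_t\le\bar q\cdot\ell_t$.*

*Proof.* The numbers $x_i=\ell_t^i+\mu_t$ are non-negative, and one of them is zero. Consider an ordinary anchored round, and condition on the initial draw $b\in Q$ of the second action. The event $A_t=b$ has probability at least $\sigma/2$. Unless $x_b=0$, the redraw then hits a zero of $x$ with probability at least $1/(K-1)$. Hence
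$$\mathbb E\big[x_{A_t}-\min\{x_{A_t},x_{B_t}\}\big]\ge\mathbb E(x_{A_t}-x_b)_++\sigma^2x_b\ge\sigma^2\,\mathbb Ex_{A_t}=\sigma^2(a_t+\mu_t).$$
In a scouting block the left-hand side is at least $\mathbb Ex_{A_t}/(K-1)$, so the same bound holds. Probes add at most $2\varepsilon$, which proves the first claim.

For the second claim, an ordinary pair always contains the initial draw from $q$, and a probe contains a uniform element of $Q$. ∎

**Estimates.** Let $M_Q^t$ be $M^t$ with the entries in $Q^c\times Q^c$ set to zero. Given the past, $\widehat M^t$ has mean $M_Q^t$, and its entries are bounded by $K^2/\varepsilon$. Let $\mathcal E$ be the event that in every block:

- $\widehat P$ is entrywise within $\varepsilon$ of the average of $M_Q^t$;
- $\widehat r$ is entrywise within $\varepsilon$ of the average of $M_Q^tp_t$;
- there are at most $2\varepsilon H$ probes.

The Azuma–Hoeffding inequality gives
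$$\Pr[\mathcal E^c]\le2T(K^2+K+1)\exp\big(-\varepsilon^4H/(2K^4)\big)\le1/T.$$

For projected gradient ascent with gradients $g_t$ on a set of squared diameter at most $2$, every comparator $x$ satisfies $\sum_t(x-p_t)\cdot g_t\le1/\eta+\frac\eta2\sum_t\|g_t\|_2^2$ (Zinkevich, 2003). Here $g_t=\widehat M^tp_t$, so $p_t\cdot g_t=0$ and $\|g_t\|_2\le K^2/\varepsilon$. Thus
$$x\cdot\widehat r\le\frac{K^2}{\varepsilon}\sqrt{\frac2H}\le\varepsilon\qquad\text{for all }x\in\mathcal X.\tag{5.3}$$

From now on, $a,\mu,c$ denote the averages of $a_t,\mu_t,c_t$ over the rounds under discussion. Since $a_t=u^\top M^tp_t$, on $\mathcal E$ every block satisfies
$$|a-u\cdot\widehat r|\le\varepsilon+u(Q^c)\,\bar p(Q^c).\tag{5.4}$$
Call $Q$ *right* if $Q=S$ and $u(S^c)\le\sigma^4$, and *wrong* otherwise.

**Lemma 5.3.** *Let $P$ be the average of $M^t$ over a set of rounds with $\mu<\sigma^6$. Then $S$ is right. If $\widehat P$ is within $\varepsilon$ of $P$ in the rows indexed by $Q$, then $\widehat P$ certifies $Q$ if and only if $Q=S$.*

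*Proof.* By (5.1), $u(S^c)\le2\sigma^5\le\sigma^4$. If $Q=S$, obtain $v$ from $u$ by moving the mass outside $S$ to an element of $S$. Then
$$[v^\top\widehat P]_j\ge\sigma\mathbb 1(j\notin S)-2\mu-2\sigma^4-\varepsilon,$$
so $v$ is a certificate.

Conversely, let $v$ be a certificate for $Q\ne S$. Then $v(S^c)\ge\sigma$ or $u(Q^c)\ge\sigma$, which leads to the contradiction
$$0=u^\top Pv+v^\top Pu\ge\sigma v(S^c)-2\mu+\sigma u(Q^c)-\sigma^3-\varepsilon>0.\qquad∎$$

**Lemma 5.4.** *On $\mathcal E$, the following hold.*

1. *Every scouting block has $c\le4\varepsilon$. If a stage selects a wrong set, its scouting blocks together have $c\le-\sigma^8/2$.*
2. *An anchored block that passes with a wrong set has $c\le-\sigma^8/2$.*
3. *An anchored block with the right set has $c\le5\varepsilon-\sigma^2\mu/2$. If it fails, then $\mu>\sigma^{11}$.*

*Proof.* (1) By (5.3) and (5.4), $a\le2\varepsilon$. Lemma 5.2 then gives $c\le4\varepsilon-\sigma^2\mu$. By Lemma 5.3, a wrong set can be selected only if $\mu\ge\sigma^6$ over the scouting blocks.

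(2) The certificate forces $\mu\ge\sigma^6$ by Lemma 5.3. The other test and (5.4) give $a\le\sigma^9+\varepsilon$. Hence $c\le\sigma^9+3\varepsilon-\sigma^8\le-\sigma^8/2$.

(3) By (5.1), $\sigma\bar p(S^c)\le a+2\mu$. Since $u\in\mathcal X$, (5.3) and (5.4) give $a\le2\varepsilon+\sigma^3(a+2\mu)$. Therefore
$$a\le3\varepsilon+3\sigma^3\mu,\qquad \bar p(S^c)\le3(\varepsilon+\mu)/\sigma,$$
and Lemma 5.2 gives the bound on $c$.

Next, apply (5.3) to $(u+e_i)/2\in\mathcal X$, and use (5.4) and $a\ge-\mu$:
$$\widehat r_i\le2\varepsilon-u\cdot\widehat r\le3\varepsilon+\mu+\bar p(S^c).$$
If $\mu\le\sigma^{11}$, it follows that $\max_i\widehat r_i+\bar p(S^c)\le7(\varepsilon+\mu)/\sigma\le\sigma^9$. Lemma 5.3 supplies the certificate, so the block passes. ∎

**Lemma 5.5.** *On $\mathcal E$, consider a stage that has selected a wrong set or has finished. The sum of $c_t$ over its rounds is at most $-\sigma^{23}$ times their number.*

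*Proof.* We sum $c$ over the $L+n$ blocks of the stage. If the set is wrong, the stopping rule gives $f\le\sigma^9n+1=\sigma^9(L+n)$. Failed blocks have $c\le1$, so the sum is at most
$$-\tfrac12\sigma^8(L+n)+2f\le\big(2\sigma^9-\tfrac12\sigma^8\big)(L+n).$$
If the set is right and the stage has finished, then $f\ge\max\{1,\sigma^9n\}\ge\sigma^9(L+n)/2$. The sum is at most
$$5\varepsilon(L+n)-\tfrac12\sigma^{13}f\le\big(5\sigma^{25}-\tfrac14\sigma^{22}\big)(L+n).$$
Both coefficients are at most $-\sigma^{23}$. ∎

**The last stage.** Assume $\mathcal E$. If the last stage has finished, has selected a wrong set, or is still scouting, then $\sum_{t>T_0}c_t\le4\varepsilon LH\le H$. In these cases put $\tau=0$.

Otherwise the last stage has selected the right set. Let $\tau$ be its last scouting round. By Lemmas 5.4 and 5.5,
$$\sum_{T_0<t\le\tau}c_t\le-\sigma^{23}(\tau-T_0-LH)+4\varepsilon LH\le H-\sigma^{23}\tau.\tag{5.5}$$
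Let $W_\tau$ be the value of $W$ after round $\tau$. Let $M'$ be the sum of $M^t$ over the rounds $T_0<t\le\tau$ that are not probes. Put $\delta=\|W_\tau-M'\|_\infty$, with $\delta=0$ when $\tau=0$. There are two cases.

*Some $j\notin S$ has $u_j>0$.* By Lemma 5.4(3), (5.1) and (3.1),
$$\sum_{t>\tau}c_t\le\frac{5\varepsilon}\sigma\sum_{t>\tau}(\sigma-2\mu_t)\le\frac{5\varepsilon}\sigma\sum_{t>\tau}\ell_t^j=-\frac{5\varepsilon}\sigma\sum_{t\le\tau}\ell_t^j\le5\sigma^{24}\tau.$$

*The support of $u$ is $S=Q$.* The choice of the anchor gives $u^\top W_\tau q\ge0$. By Lemma 5.2 and (3.1),
$$\sum_{t>\tau}c_t\le\sum_{t>\tau}\bar q\cdot\ell_t=-u^\top M(\tau)\bar q\le\|W_\tau-M(\tau)\|_\infty+2\varepsilon\tau\le\delta+2H+4\varepsilon\tau.$$

Combining either case with (5.5), we find that on $\mathcal E$ we always have
$$\sum_{t>T_0}c_t\le3H+\delta-\varepsilon\tau.\tag{5.6}$$

Now condition on the times and pairs of all probes. Surveys and ordinary rounds influence neither $p_t$, nor the sets $Q$, nor the tests. The conditioning therefore determines $\mathcal E$ and $\tau$, and leaves the survey randomness of the other rounds unchanged. Each entry of $W_\tau-M'$ is then a sum of independent centred variables with variances at most $K^2t/(2N)$. Summing over entries, the conditional expectation of $\delta$ is at most $K^2\tau/\sqrt N\le\varepsilon\tau$.

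The event $\mathcal E^c$ contributes at most $1$. Hence (5.2) and (5.6) yield
$$\mathbb E[R_W(T)]\le5H+2N\log T+1\le\sigma^{-103}\log T.\qquad∎$$

### 5.2 Concealed Outcomes

This section collects the tools shared by the two lower bounds. Both use random sequences drawn before play begins, which suffices by averaging.

**Padding.** We may add actions that always lose to all original actions and have fixed outcomes among themselves. They have loss $1$, reveal nothing, and do not change the winner. A lower bound therefore extends to every larger $K$.

**Uniqueness.** Let $u$ have support $S$, and let $F$ be a tournament matrix on $S$ with $Fu=0$. Suppose that
$$M(T)|_{S\times S}=\lambda F\ \text{ with }\lambda\ne0,\qquad [u^\top M(T)]_j>0\ \text{ for }j\notin S.\tag{5.7}$$
Then $u$ is the only winner. Indeed, any winner $v$ satisfies $0\le v^\top M(T)u=-u^\top M(T)v\le0$. This forces $v(S^c)=0$ and $Fv=0$. A tournament matrix of even order is non-singular, since its Pfaffian is a sum of an odd number of signs. The kernel of $F$ is thus a line, and $v=u$.

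**Concealed runs.** Let $F,G$ be tournament matrices on a set $U$ of actions. A *concealed run* of length $T'$ with $w<T'$ marks consists of $w$ segments of $D=\lfloor(T'-1)/w\rfloor$ rounds, followed by the leftover rounds.

In each segment, one independent uniformly chosen round is *marked* and uses $G$ on $U$. All other rounds use $\pm F$ with independent fair signs. Duels not within $U$ have fixed outcomes. Our runs end in round $T$. The sign of that round influences no action, and we overwrite it so that $\lambda\neq0$ in (5.7).

The corresponding *fair run* has the same marks, but answers every duel between distinct elements of $U$ with a fresh fair coin.

**Lemma 5.6.** *For any learner and any $k$, the laws of the pair played in the $k$-th marked round of the two runs have total variation distance at most $\sqrt{w/(2D)}$.*

*Proof.* Fix the learner's internal randomness and the history before a segment. The likelihood ratio of the segment's observations, concealed against fair, is
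$$1+\frac1D\sum_tY_tG_{A_tB_t},$$
where the sum runs over its duels within $U$. In the fair run the summands are martingale differences bounded by one. The ratio thus has second moment at most $1+1/D$, and the Kullback–Leibler divergence is at most $1/D$.

The chain rule and Pinsker's inequality give the claimed distance for the observations before segment $k$. Given those observations, in both runs the mark is uniform and the preceding duels within $U$ in that segment are fair coins. ∎

### 5.3 Lower Bound in the Time Horizon

This section shows that exploration at every time scale is necessary.

**Theorem 5.2.** *There are absolute constants $c_0>0$ and $T_1$ such that $R^*(K,T)\ge c_0\log T$ for all $K\ge462$ and $T\ge T_1$.*

*Proof.* Let $m=21$. By padding, take $K=m+m^2$. Split the actions into a *core* of size $m$ and $m$ groups of $m$ *outer* actions. Within the core, every round uses the same regular tournament. A round is *outer* if both actions played are outer.

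**First environment.** Independently in each round, every outer action loses to a uniformly chosen set of $11$ core actions and beats the other $10$. Duels between outer actions are fair coins. By (5.7), the unique winner is uniform on the core. Core actions have loss $0$ and outer actions have loss $1/m$. The regret is thus the number of outer rounds divided by $m$.

Consider the disjoint windows $(n,22n]$, where $n$ ranges over the powers of $22$ in $[T^{1/8},T^{1/4}]$. There are $\Omega(\log T)$ of them. If each contains an outer round with probability at least $1/m$, we are done. Otherwise, fix $n$ for which this probability is less than $1/m$, and let $w=21n$ be the length of its window.

**Second environment.** Choose a group $S$ uniformly, and then distinct $h_1,h_2\in S$ uniformly. Let $R=S\setminus\{h_1,h_2\}$. Define a tournament $F$ on $S$ in which $h_1$ beats $R$, $R$ beats $h_2$, $h_2$ beats $h_1$, and $R$ is regular. Let $G$ agree with $F$, except that $h_2$ beats $R$.

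Let $u$ put mass $1/3$ on each of $h_1,h_2$ and spread the rest uniformly over $R$. Then $Fu=0$. The vector $u^\top G$ equals $2/3$ on $R$ and is at least $-2/3$ on $h_1,h_2$. The sequence has three parts.

1. Rounds $t\le n$ are as in the first environment, except that $S$ uses $\pm F$ with independent fair signs.
2. In the window, $S$ uses $-G$ and beats all other outer actions. A single coin per round decides whether the whole core beats all outer actions, with probability $11/21$, or loses to all of them.
3. After the window, $S$ beats every action outside $S$. Within $S$ there is a concealed run of $F$ and $G$ with $w$ marks.

Unspecified duels are won by the smaller index. The $w$ copies of $-G$ cancel the $w$ copies of $G$. Every $j\notin S$ has total loss at least $T-44n>0$. By (5.7), $u$ is the unique winner.

We compare this with a reference process, which follows the first environment up to round $22n$ and then follows part 3 with the fair run. Up to round $22n$, observations have the same conditional laws in both processes, except in outer rounds of the window. The histories up to that time can thus be coupled to agree with probability at least $1-1/m$.

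The first part contributes at least $-n$ to the regret.

In the window, the reference pair is independent of $S$. The actual pair therefore meets $S$ with probability at most $2/m+1/m$. A pair that misses $S$ loses at least the common loss of the core actions. That loss is independent of the pair and has mean $-1/m$. The window thus contributes at least $-4w/m=-4n$ in expectation.

After the window, all losses in unmarked rounds are non-negative. A marked round costs at least $2/3$ unless the pair contains $h_1$ or $h_2$, and at least $-2/3$ in any case. Given $S$, the reference pair is independent of $(h_1,h_2)$, so it contains one of them with probability at most $4/m$. By the coupling and Lemma 5.6, the actual probability is at most
$$4/m+1/m+\sqrt{w/(2D)}\le6/m$$
for large $T$. This part contributes at least $w(2/3-8/m)=6n$.

In total, the expected regret is at least $n\ge T^{1/8}$. ∎

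### 5.4 Lower Bound in the Number of Actions

This section shows that the logarithmic rate can set in only after a superexponential number of rounds.

**Theorem 5.3.** *There is an absolute constant $C_0$ such that, for all sufficiently large $K$ and all $K^4\le T\le K^{K/2}e^{-C_0K}$,*
$$R^*(K,T)\ge\frac{\sqrt T}{4K^4}.$$
*Consequently, $\sup_{T\ge2}R^*(K,T)/\log T=K^{\Theta(K)}$.*

*Proof.* We need a tournament whose winner can be tied almost exactly by an additional action. It is constructed in Appendix A.

**Lemma 5.7.** *For all sufficiently large $s$, there are a tournament matrix $F_0$ of order at most $s$, a positive integer vector $v$ with an entry equal to $1$, and a sign vector $z$ such that*
$$F_0v=0,\qquad z\cdot v=1,\qquad \|v\|_1\ge s^{s/4}e^{-O(s)}.$$

Apply the lemma with $s=K-2$, and let $V=\|v\|_1$. For large enough $C_0$, we have $V\ge4K^4\sqrt T$. Add two *extra* actions by setting
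$$F=\begin{pmatrix}F_0&z&z\\-z^\top&0&1\\-z^\top&-1&0\end{pmatrix}.\tag{5.8}$$
Let $G$ be the same matrix with $z$ replaced by the all-ones vector, and let $u=(v/V,0,0)$. Relabel these actions uniformly at random. By padding, no further actions need be considered.

Play a concealed run of length $T$ with $w=\lfloor\sqrt T/K^2\rfloor\ge\sqrt T/(2K^2)$ marks. Actions in the support of $u$ always have loss $0$. The extra actions have loss $1$ in marked rounds and $\pm1/V$ otherwise. Since $w>T/V$, (5.7) shows that $u$ is the unique winner.

In the fair run, the pair played is independent of the labelling. It consists of extra actions with probability at least $2/K^2$. As $D\ge T/(2w)$, Lemma 5.6 changes this probability by at most $w/\sqrt T\le1/K^2$. Therefore
$$\mathbb E[R_W(T)]\ge\frac w{K^2}-\frac TV\ge\frac{\sqrt T}{4K^4}.$$
The last claim follows by taking the largest admissible $T$ and applying Theorem 5.1. ∎

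## 6 Discussion

For every fixed $K\ge462$, the minimax weak von-Neumann regret is $\Theta(\log T)$. The best constant in a logarithmic bound valid for all horizons is $K^{\Theta(K)}$. `OGD+Anchor` is accordingly not a practical algorithm. By Theorem 5.3, no algorithm has regret polynomial in $K$ and $\log T$.

Lemma 5.7 also determines how small a non-zero probability in the optimal strategy of a $K$-action tournament game can be. With padding, it gives an example of size at most $K^{-K/4}e^{O(K)}$. Conversely, these probabilities are proportional to Pfaffians of absolute value between $1$ and $K^{K/4}$, so none is below $K^{-K/4-1}$.

The upper bound relies on three features of Hilgendorf's formulation: the sequence is fixed in advance, ties are excluded, and losses are computed from realised outcome matrices. We claim no logarithmic bound when one of these is dropped.

Several questions remain open. We do not know the smallest $K$ for which the regret is unbounded. The exponents $1/4$ and $103$ are far apart. Finally, the two lower bounds concern different horizons, so they do not show that the coefficient of $\log T$ remains superexponential as $T\to\infty$.

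## Appendix A: Proof of Lemma 5.7

Notation in this appendix is local. Let $M$ be a uniformly random tournament matrix of large odd order $r=2m+1$. For a set $I$ of even size, let $\mathrm{Pf}(I)$ be the Pfaffian of the principal submatrix $M_I$, with $\mathrm{Pf}(\emptyset)=1$. It is an odd integer, and Hadamard's inequality gives $|\mathrm{Pf}(I)|\le|I|^{|I|/4}$.

Over the $2k$-subsets $I$ of $[n]$, define
$$X(n,k)=\max_I|\mathrm{Pf}(I)|,\qquad Z(n,k)=\sum_I\mathrm{Pf}(I)^2,\qquad \Gamma(n,k)=\gcd_I\mathrm{Pf}(I).$$

We reveal the vertices in order. Given $M_{[n]}$, write $\xi_i=M_{i,n+1}$. For $I=\{i_1<\dots<i_{2k-1}\}\subseteq[n]$, the Pfaffian expansion reads
$$\mathrm{Pf}(I\cup\{n+1\})=\sum_j(-1)^{j-1}\xi_{i_j}\mathrm{Pf}(I\setminus\{i_j\}).\tag{A.1}$$
The coefficient vector of this linear form lies in the kernel of $M_I$. We will use the following consequence of (A.1) twice.

**(∗)** Fix $J\subseteq[n]$ of size $2k-2$, and condition also on $(\xi_j)_{j\in J}$. The $d=n-2k+2$ numbers $\mathrm{Pf}(J\cup\{i,n+1\})$, for $i\in[n]\setminus J$, are independent. Each takes two equally likely values that differ by $2|\mathrm{Pf}(J)|$.

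**Step 1: With probability at least $1/4$, $X(r,m)\ge r^{r/4}e^{-O(r)}$.**

For $k=1,\dots,m$, we pass from $(n,k-1)$ to $(n+1,k)$ with $n=m+k$. Thus $d$ decreases from $m+1$ to $2$. Applying (∗) to a maximising set $J$ gives
$$\Pr[X(n+1,k)<X(n,k-1)]\le2^{-d}.\tag{A.2}$$

Let $Z=Z(n,k-1)$, and let $\omega=\sum_J\mathrm{Pf}(J)e_J$ in the exterior algebra, summed over the $(2k-2)$-subsets of $[n]$. By (A.1), $Z(n+1,k)\ge\|\xi\wedge\omega\|^2$. This is a positive semidefinite quadratic form in $\xi$, with trace $dZ$ and operator norm at most $Z$. Its mean is therefore $dZ$, and its variance is at most $2dZ^2$.

Bonami's lemma states that $\mathbb Eg^4\le81(\mathbb Eg^2)^2$ for a polynomial $g$ of degree two in independent fair signs (O'Donnell, 2014, Chapter 9). With Markov's inequality, it yields
$$\Pr[Z(n+1,k)<dZ/2]\le5184/d^2.\tag{A.3}$$

Choose a constant $d_0$ with $\sum_{d>d_0}5184/d^2\le1/4$. Use (A.3) while $d>d_0$, then the inequality $X^2\ge2^{-r}Z$, and then (A.2). The failure probabilities sum to at most $3/4$. If no step fails,
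$$X(r,m)^2\ge2^{-r}\prod_{d=d_0+1}^{m+1}\frac d2=r^{r/2}e^{-O(r)}.$$

**Step 2: $\mathbb E\log\Gamma(r,m)=o(r)$.**

Let $f(n,k)=\mathbb E\log\Gamma(n,k)$, and let $\nu_p$ denote the $p$-adic valuation. For $2\le2k\le n$, Pfaffian expansion gives
$$\Gamma(n,k-1)\mid\Gamma(n+1,k)\mid\Gamma(n,k).$$
For an odd prime $p$, apply (∗) to a set $J$ minimising $\nu_p(\mathrm{Pf}(J))$. Since $d\ge2$, we have $\nu_p\Gamma(n+1,k)=\nu_p\Gamma(n,k-1)$ with probability at least $3/4$. Summing over primes with weights $\log p$,
$$f(n+1,k)\le\tfrac34f(n,k-1)+\tfrac14f(n,k).$$
Let $\Phi_e=\max\{f(2k+e,k):k\ge0,\ 2k+e\le r\}$ and $\Phi_{r+1}=0$. Then $\Phi_e\le\frac34\Phi_{e+1}+\frac14\Phi_{e-1}$ for $1\le e\le r$. Downward induction gives $\Phi_{e+1}\le\Phi_e/3$. It now suffices to prove
$$f(n+1,k)\le f(n,k-1)+O(n^{3/4}\log n)\qquad\text{for }n=2k,\tag{A.4}$$
because this implies $\Phi_1\le\Phi_2+o(r)\le\Phi_1/3+o(r)$.

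We may take $n$ large. Put $h=\lfloor\sqrt n\rfloor$. Call $M_{[n]}$ *spread* if, for every odd prime $p$ and every $(n-1)$-subset $I$ of $[n]$, each non-zero kernel vector of $M_I$ modulo $p$ has more than $h$ non-zero entries.

If this fails, there is an $h$-subset $J\subset I$ such that the submatrix with rows $I\setminus J$ and columns $J$ has rank less than $h$ modulo $p$. Its entries are independent signs. A $j$-dimensional subspace contains at most $2^j$ sign vectors (Odlyzko's observation). For fixed $p,I,J$, the rank deficiency therefore has probability at most $2^{2h+1-n}$.

If $p>h^{h/2}$, a rank deficiency means that all $h\times h$ minors vanish over the integers, so it also occurs modulo $3$. A union bound over $I$, $J$ and $p\le h^{h/2}$ shows that $M_{[n]}$ is spread except with probability $2^{-n+o(n)}$. The exceptional event contributes $o(1)$ to $f(n+1,k)$.

Now let $M_{[n]}$ be spread, and fix an odd prime $p$. Choose an $(n-1)$-subset $I$ that contains an $(n-2)$-subset whose Pfaffian has minimal valuation. By (A.1),
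$$\mathrm{Pf}(I\cup\{n+1\})/\Gamma(n,k-1)=\sum_i\alpha_i\xi_i,$$
where $\alpha$ is an integer kernel vector of $M_I$ that is non-zero modulo $p$. More than $h$ of its entries are thus coprime to $p$.

Let $P=p^j$ be the least power of $p$ exceeding $n^{1/4}$. Fourier inversion, followed by Hölder's inequality over $h$ of these entries, gives the standard Littlewood–Offord estimate
$$\Pr\Big[P\,\Big|\,\sum_i\alpha_i\xi_i\Big]\le\frac1P\sum_{y=0}^{P-1}\prod_i\Big|\cos\frac{2\pi y\alpha_i}P\Big|\le\frac1P\sum_{y=0}^{P-1}\Big|\cos\frac{\pi y}P\Big|^h\le\frac1P+\frac1{\sqrt h}=O(n^{-1/4}).$$
If $P$ does not divide the sum, then $\nu_p\Gamma(n+1,k)\le\nu_p\Gamma(n,k-1)+j-1$. In every case, $\nu_p\Gamma(n+1,k)\le\nu_p\Gamma(n,k)$.

The terms $(j-1)\log p$ sum to at most $n^{1/4}\log n$ over all primes, and $\log\Gamma(n,k)\le\frac n4\log n$. Summing over primes proves (A.4).

**Step 3: Producing a signed sum equal to one.**

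By Steps 1 and 2 and Markov's inequality, some $M$ has both $X(r,m)\ge r^{r/4}e^{-O(r)}$ and $\Gamma(r,m)\le e^r$. Dividing its vector of signed Pfaffians by $\Gamma(r,m)$ gives a kernel vector $x$ with odd entries, greatest common divisor one, and $\|x\|_1\ge r^{r/4}e^{-O(r)}$.

Since $\sum_ix_i$ is odd, there is an integer vector $y$ with $2y\cdot x=1-\sum_ix_i$. The vector $c=\mathbf 1+2y$ has odd entries and satisfies $c\cdot x=1$. The columns of $M$ span $x^\perp$, so $c=x/\|x\|_2^2+M\lambda$ for some real vector $\lambda$.

Subtracting $M$ times an even integer vector preserves both properties of $c$. We may therefore assume $\|\lambda\|_\infty\le1$, and hence $\|c\|_\infty\le r$. With $b=\lceil\log_2(r+1)\rceil$, we can then write
$$c=\sum_{j=1}^b2^{b-j}z^{(j)},\qquad z^{(j)}\in\{-1,1\}^r.$$

Suppose a tournament has kernel vector $x'$, and a sign vector $z$ has $z\cdot x'=\beta$. Then the extension (5.8) has kernel vector $(x',-\beta,\beta)$. Apply this extension $b$ times, starting from $M$ and $x$. In step $j$, let $z$ equal $z^{(j)}$ on the original vertices, $(-1,1)$ on the most recently added pair, and $(1,1)$ on all older pairs. The resulting values satisfy
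$$\beta_1=z^{(1)}\cdot x,\qquad \beta_j=2\beta_{j-1}+z^{(j)}\cdot x.$$
They are all odd, and $\beta_b=c\cdot x=1$.

The final kernel vector thus has no zero entry, has an entry equal to $1$, and contains $x$ as a subvector. The last sign vector, extended by $(1,1)$, has inner product $1$ with it. Conjugate the tournament matrix by the diagonal matrix of the kernel vector's signs, and multiply both vectors by that matrix. This makes the kernel vector positive and preserves the inner product.

The order of the resulting tournament is $r+2b$. Choosing the largest odd $r$ with $r+2b\le s$ gives $r=s-O(\log s)$, and the lemma follows. ∎
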